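# The Price of Keeping Datasets Apart: On the Limits of Weighting Training and Reference Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted empirical risk minimization (WERM), proposed by Kaplan et al., gives training and reference data different privacy levels by weighting their gradients. We ask how far it can be improved. Up to a factor $\sqrt2$ in its noise, WERM trained with DP-SGD is a *separate* defense: two data holders can run it through a differentially private conversation. We determine, up to universal constants, how many times more data separate defenses need in the worst case to match defenses that pool the datasets, when all records come from one distribution. For any number of datasets, with sizes $N_m$, total size $N$, and WERM weights $w_m$, the factor is $1/\max_m\min\{w_m,N_m/N\}$. The result holds for large $N$, $0<\delta\le N^{-3}$, and privacy levels between $2000\ln(1/\delta)/N$ and $1$. For two datasets, the factor can reach the square root of the ratio of their privacy levels. We also give sizes, privacy levels, and a problem of VC dimension one for which WERM's excess risk $\Theta(N_{\mathrm{eff}}^{-1/2})$ is optimal among separate defenses, while a pooled defense achieves $\exp(-\Omega(N_{\mathrm{eff}}^{1/2}))$. The lower bounds allow any number of rounds and use specially constructed families of distributions.

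## 1 Introduction

Machine learning models are often trained on records whose owners were promised different degrees of privacy. Kaplan et al. [1] observed that this already happens in most defenses against membership inference: they protect a training dataset with the help of a reference dataset, which may need protection too. Their baseline, WERM, minimizes a weighted sum of the two empirical risks. The weight sets both the relative privacy of the datasets and the effective sample size $N_{\mathrm{eff}}$ in their generalization bound.

There is some evidence that little is lost by such a simple rule. For a bounded scalar mean with two privacy levels, weighting is optimal up to constants [2], and even a single well-chosen privacy level comes within a constant factor of it [3]. These results concern one task, however, and leave open whether the design of WERM is an obstacle elsewhere.

The feature of that design we study is that a training record never meets a reference record. The datasets interact only through noisy gradient sums. This remains true if one changes the losses, varies the weights over time, or trains on one dataset before the other. It also seems harmless, because both datasets come from the same distribution, so neither contains a kind of information that the other lacks.

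*How much is lost by privatizing two samples from the same distribution separately?*

**Contributions.** We answer this question in the worst case over learning problems, for privacy levels at most $1$, $\delta\le N^{-3}$, and large $N$. The answer depends on two resources: the number of records $N$ and the total budget $\epsilon_0=\sum_mN_m\epsilon_m$.

First, when $\delta>0$ and every level is at least $2000\ln(1/\delta)/N$, we construct a problem that a pooled defense solves almost perfectly. Separate defenses, even with $N^2$ records in total, have error at least $0.49$ unless a *single* holder has a constant fraction of *both* resources (Theorem 3.2). A routine subsampling argument gives the converse (Theorem 3.1). Together they determine the price of separation for any number of datasets (Corollary 3.3). To our knowledge, this is the first unbounded gap between central and two-party privacy when both parties hold i.i.d. samples from the same distribution.

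Second, we show that at suitable fixed sizes and privacy levels, the gap in excess risk can be exponential, even with two classifiers (Theorem 3.4). On this example no separate defense improves on WERM by more than a constant factor. Both constructions restrict the family of data distributions.

Section 2 defines the setting and reviews earlier work. Section 3 presents the construction and results, Section 4 discusses their scope, and Section 5 concludes. The proofs are in Appendix A.

## 2 Background

### 2.1 Learning Notation

A *learning problem* consists of a record space, a model class $\Theta$, a loss with values in $[0,1]$, and a family of distributions. We write $L_{\mathbb D}(\theta)$ for the expected loss under $\mathbb D$. The datasets $D_1,\dots,D_M$ contain $N_1,\dots,N_M$ independent records from one distribution in the family. The *excess risk* of a defense with output $\hat\theta\in\Theta$ is the supremum over the family of
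$$\mathbb E\,L_{\mathbb D}(\hat\theta)-\min_{\theta\in\Theta}L_{\mathbb D}(\theta).$$

### 2.2 Threat Model

A randomized output is *private with profile* $(N_m,\epsilon_m)_m$ and parameter $\delta$ if, for each $m$, it is $(\epsilon_m,\delta)$-differentially private with respect to replacing one record of $D_m$. This must hold for all datasets, however they were generated. All privacy levels lie in $(0,1]$, which covers the range allowed in [1, Theorem 3.1].

We compare two kinds of defense.

- A **pooled defense** reads all the datasets. Its output must be private.
- A **separate defense** assigns a holder to each dataset. The holders broadcast messages for any finite number of rounds. Each message is a randomized function of the earlier messages and the sender's dataset. The transcript must be private, and the model is a function of it.

Neither kind has computational limits.

### 2.3 WERM as a Separate Defense

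WERM minimizes $\sum_mw_mL_{D_m}$, where $L_{D_m}$ is the empirical risk on $D_m$. With DP-SGD, its privacy levels are $\epsilon_m=\epsilon_0w_m/N_m$ up to constants [1, Theorem 3.1]. We therefore associate with each profile
$$N=\sum_mN_m,\qquad \epsilon_0=\sum_mN_m\epsilon_m,\qquad w_m=\frac{N_m\epsilon_m}{\epsilon_0},\qquad N_{\mathrm{eff}}=\Big(\sum_m\frac{w_m^2}{N_m}\Big)^{-1}.$$
Let $\epsilon_{\min}=\min_m\epsilon_m$. For training and reference data we use the indices $T$ and $R$, and write $w=w_R$.

A step of WERM adds two weighted sums of clipped gradients and one Gaussian vector. Suppose that each holder instead announces its own sum plus its own independent copy of the noise. The step-by-step privacy analysis of [1] applies to these announcements, and their total is the WERM update with noise scale multiplied by $\sqrt2$. In this sense WERM is separate. So is any variant that adaptively chooses its weights, losses, or clipping thresholds from earlier announcements.

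### 2.4 Existing Separations

Table 1 lists the closest results. McGregor et al. [4] and Chen et al. [5] separate two-party from central privacy for functions of two given inputs. Their tasks concern the inputs themselves rather than a common population. With i.i.d. records and equal privacy levels, the larger of two holders can do alone whatever both could do with half as much data. Known separations for i.i.d. records use many holders [6–8].

**Table 1.** Gaps between separate and pooled computation.

| Work | Holders | Data | Gap |
|---|---|---|---|
| [4, 5] | two | two given inputs | polynomial, in the error |
| [6, 7] | one per record | i.i.d. | exponential, in the number of records |
| [8] | $M$ | i.i.d., convex losses | $\sqrt M$, in the privacy term |
| This paper | any $M\ge2$ | i.i.d. | tight in the dataset sizes, unbounded for $M=2$ |

Other work asks whether two sources are better than either alone. They can be, for public and private data [9] and for a small curator assisted by local randomizers [10]. The algorithms in those papers do not need to pool two private datasets. Limits on the benefit of public data in convex optimization appear in [11, 12].

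Our construction uses Shamir's secret sharing [13], fingerprinting [14, 15], and propose-test-release [16]. Secret sharing was used for privacy separations in [10], and the product structure of transcripts is central to [4]. The contrast between answering a few queries and releasing a whole model comes from private prediction [17].

## 3 The Price of Separation

### 3.1 Motivation

Suppose the training set is large but very private, while the reference set is small but holds most of the budget. We hide the best classifier in rare encrypted *hints*. Because they are rare, only a holder with a large budget can act on them. We spread the decryption key over all records, so only a holder with many records can estimate it.

A pooled defense applies the key from one dataset to the hints in the other. To defeat separate defenses, we must stop the large holder from publishing the key. An ordinary shared secret would not do, since approximate privacy permits the release of any sufficiently stable value. We therefore make the key the mean of many independently shared vectors. Each coordinate of the key can be estimated with low sensitivity, but no private output is noticeably correlated with most coordinates. The small holder knows which coordinates matter and cannot say so privately.

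### 3.2 Construction

Fix a profile with $N$ large. The problem has three parameters: a dimension $d\le N^3$, a label bias $\alpha\in(0,1]$, and a number $0<\tau\le N\epsilon_{\min}/2$. Set
$$s=\lceil2\ln N\rceil,\qquad k=\lfloor N/(2s)\rfloor,\qquad q=N^{18},\qquad p=2\tau/\epsilon_0 .$$
Then $N/3\le ks\le N/2$ and $p\le1$. Let $\mathbb F$ be the field with $2^q$ elements, identified with $\{\pm1\}^q$ by a fixed bijection.

A distribution is specified by a *target* $b\in\{\pm1\}^d$, a *key* $\phi\in[-1,1]^q$, and polynomials $f_1,\dots,f_k$ over $\mathbb F$ of degree at most $s$. Write $v_i=f_i(0)\in\{\pm1\}^q$. A record has three independent parts.

1. A **share** $(i,a,f_i(a))$. The *row* $i$ is uniform in $[k]$, and the point $a$ is uniform in $\mathbb F\setminus\{0\}$.
2. A **hint**, which is empty with probability $1-p$. Otherwise it lists, for each $x\in[d]$, $N$ independent pairs $(j,u)$. In each pair, $j$ is uniform in $[q]$ and $u\in\{\pm1\}$ has conditional mean $b_x\phi_j$.
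3. A **labeled point** $(x,y)$. Here $x$ is uniform in $[d]$ and $y\in\{\pm1\}$ has conditional mean $\alpha b_x$.

The family consists of all such distributions with
$$\langle\phi,v_i\rangle\ge q/4\quad\text{for every }i\in[k].\tag{1}$$
The model class is $\Theta=\{\pm1\}^d$, with loss $\mathbf 1\{\theta_x\ne y\}$. It has VC dimension $d$, and
$$L_{\mathbb D}(\theta)-\min_{\Theta}L_{\mathbb D}=\frac{\alpha}{d}\,|\{x:\theta_x\ne b_x\}| .$$

### 3.3 Data Requirements of Separate Defenses

We begin with the easy direction, which applies amplification by subsampling [6, 18].

**Theorem 3.1 (Simulation).** *Take any pooled defense with profile $(N_m,\epsilon_m)_m$ and parameter $\delta$, and any $\eta\in(0,1]$. There is an $(\eta,\delta)$-differentially private algorithm on a single dataset of any size $n\ge N+2\epsilon_0/\eta$ that has the same output distribution for every $\mathbb D$.*

Thus one holder with $2N$ records and budget $n\eta\ge4\epsilon_0$ can replace any pooled defense. Our main result shows that such a holder is necessary, up to constants.

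**Theorem 3.2 (Lower bound).** *Let $N$ exceed a universal constant, let $0<\delta\le N^{-3}$, and suppose $N\epsilon_{\min}\ge2000\ln(1/\delta)$. Consider the problem of Section 3.2 with $d=N^3$, $\alpha=1$, and $\tau=1000\ln(1/\delta)$.*

*(i) Some pooled defense with profile $(N_m,\epsilon_m)_m$ and parameter $\delta$ has excess risk at most $\delta$.*

*(ii) Take any separate defense with parameter $\delta$, any number of holders, and profile $(n_m,\eta_m)_m$, where $\eta_m\le1$ and $\sum_mn_m\le N^2$. Its excess risk is at least $0.49$ if every holder satisfies*
$$n_m\le N/100\qquad\text{or}\qquad n_m\eta_m\le\epsilon_0/40000 .$$

Random guessing has excess risk $1/2$ on this problem.

Define the *price of separation* of a profile as the least positive integer $\lambda$ with the following property. On every learning problem, every pooled defense is matched in excess risk by a separate defense with profile $(\lambda N_m,\epsilon_m)_m$ and the same $\delta$.

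**Corollary 3.3 (Price of separation).** *Under the assumptions of Theorem 3.2, the price of separation lies between $\kappa/40000$ and $\lceil3\kappa\rceil$, where*
$$\kappa=\frac1{\max_m\min\{w_m,\;N_m/N\}} .$$

The constants do not depend on the number of datasets. For two datasets, suppose by symmetry that $\rho=\epsilon_R/\epsilon_T\ge1$. Then $w\ge N_R/N$, and
$$\kappa=\min\Big\{\frac1{1-w},\frac N{N_R}\Big\}=1+\min\Big\{\rho\frac{N_R}{N_T},\frac{N_T}{N_R}\Big\}\le1+\sqrt\rho ,\tag{2}$$
with equality when $N_T=\sqrt\rho\,N_R$. With $\delta=N^{-3}$, the assumptions allow $\rho$ of order $N/\ln N$. The price for just two datasets can therefore be of order $\sqrt{N/\ln N}$.

### 3.4 Model Utility at Fixed Dataset Sizes

The problem in Theorem 3.2 has large VC dimension, so the generalization bound of [1] says nothing about it. We now take $d=1$, where the task is to choose between the two constant classifiers.

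Here one full-batch step of WERM, from $\theta=0$ on the loss $(1-\theta y)/2$, is enough. Each holder announces $w_m$ times its average label, plus Gaussian noise of standard deviation $2\sqrt{2\ln(1.25/\delta)}/\epsilon_0$. This is private by the Gaussian mechanism [19]. The model is the sign of the total. A wrong sign costs $|\mathbb Ey|$ and requires an estimation error at least that large. Hence the excess risk is at most the expected absolute error, which is at most
$$\frac1{\sqrt{N_{\mathrm{eff}}}}+\frac{4\sqrt{\ln(1.25/\delta)}}{\epsilon_0}.\tag{3}$$

**Theorem 3.4 (Exponential gap).** *Consider two datasets with $N$ above a universal constant, $N_R\le N/100$, $\epsilon_T\le\min\{\epsilon_R,1/100\}$, and $0\le\delta\le N^{-3}$. Let*
$$r=\min\Big\{1,\ \min_{m\in\{T,R\}}\Big(\frac1{\sqrt{N_m}}+\frac1{N_m\epsilon_m}\Big)\Big\},\qquad \tau=\min\Big\{\frac{N\epsilon_T}2,\ \frac1{100(1-w)}\Big\}.$$
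*On the problem of Section 3.2 with $d=1$, $\alpha=r/100$, and this $\tau$:*

*(i) some pooled defense with this profile and parameter $0$ has excess risk at most $3\alpha e^{-\tau/500}$;*

*(ii) every separate defense with this profile and parameter $\delta$ has excess risk at least $r/300$.*

For example, take
$$N_R=n,\qquad N_T=100n,\qquad \epsilon_R=1/2,\qquad \epsilon_T=n^{-1/2},\qquad \delta=N^{-3}.$$
Then $N_{\mathrm{eff}}=\Theta(n)$, $r=\Theta(n^{-1/2})$, and $\tau=\Theta(\sqrt n)$. By (3) and part (ii), WERM has excess risk $\Theta(N_{\mathrm{eff}}^{-1/2})$, which is optimal among separate defenses. The pooled defense achieves $\exp(-\Omega(N_{\mathrm{eff}}^{1/2}))$.

This exponent has the best possible order among pooled defenses with parameter $0$. Replacing $D_T$ by a fixed dataset turns such a defense into a separate one, and multiplies its excess risk by at most $e^{N_T\epsilon_T}=e^{100\sqrt n}$.

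## 4 Discussion

### 4.1 When Pooling Matters

By (2), the price of separation is at most $6$ when the two datasets have equal sizes or equal privacy levels. Equal sizes are the setting of the experiments in [1]. If the reference data is public, there is no price at all: its holder publishes it, and the training holder runs the pooled defense. A large gap thus requires two private datasets that differ both in size and in privacy level. It appears only once reference data has a privacy level of its own, as Kaplan et al. advocate.

### 4.2 Scope

The examples are artificial, and we have not optimized their constants or record lengths. Some restriction on the distributions is unavoidable in Theorem 3.4. Over all distributions, the last step of its proof gives a lower bound of order $r$ for pooled defenses too, in agreement with [2].

Our lower bounds cover defenses whose transcript is private. They do not cover analyses that rely on hiding intermediate iterates, or noise-free training assessed only by empirical attacks. They are also information-theoretic. Under cryptographic assumptions, the holders could run a pooled defense by secure computation and obtain computational privacy.

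## 5 Conclusion and Future Work

Sample size and privacy budget are distinct resources. Pooled defenses can draw them from different datasets, whereas separate defenses, in the worst case and in the parameter range studied here, need both in one place. This limits every refinement of WERM that communicates through privatized gradients. It remains open whether a comparable gap exists for a distribution-free learning problem, and what the price is for privacy levels far above $1$.

## A Theoretical Analysis

Throughout, $o(1)$ denotes a quantity that tends to zero as $N\to\infty$, uniformly in the other parameters. We use $e^\eta-1\le2\eta$ for $\eta\in[0,1]$.

### A.1 Proof of Theorem 3.1

We use the following result [18]. If an algorithm is $(\epsilon,\delta)$-private under replacement, then running it on a fraction $\gamma$ of a dataset, sampled without replacement, is $(\ln(1+\gamma(e^\epsilon-1)),\gamma\delta)$-private.

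Reserve disjoint blocks of $\lceil2\epsilon_m/\eta\rceil N_m$ records, one for each $m$. Their total size is at most $N+2\epsilon_0/\eta$. From block $m$, draw $N_m$ records without replacement, in random order, and give them to the pooled defense as $D_m$. These records are i.i.d., so the output distribution is unchanged.

The sampling fraction in block $m$ is at most $\eta/(2\epsilon_m)$. For any fixed draws from the other blocks, the output is therefore $(\eta,\delta)$-private in block $m$. Averaging over those draws preserves this guarantee. ∎

### A.2 A Pooled Statistic

**Lemma 1.** *For the problem of Section 3.2, there is a statistic $S\in\mathbb R^d$ with two properties.*

*(a) For arbitrary datasets, replacing a record of $D_m$ changes $S$ by at most $5\epsilon_m$ in the supremum norm.*

*(b) For each distribution in the family, with probability at least $1-e^{-\tau/4}-e^{-N/1000}$, we have $b_xS_x\ge\tau/16$ for all $x\in[d]$.*

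*Proof.* **Estimating the key.** Consider the set of distinct shares in all the datasets. For a polynomial $g$ of degree at most $s$, define its margin in row $i$ by
$$\mu_i(g)=\#\{\text{shares }(i,a,c):c=g(a)\}-\#\{\text{shares }(i,a,c):c\ne g(a)\}-s .$$
Two distinct polynomials agree at no more than $s$ points, so $\mu_i(g)+\mu_i(g')\le0$ for $g\ne g'$. In particular, each row has at most one positive margin. Viewing $g(0)$ as a sign vector, set
$$\hat\phi=\frac1N\sum_{i=1}^k\sum_g\max\{\mu_i(g),0\}\,g(0)\ \in[-1,1]^q .$$

Inserting or deleting a share changes each margin in its row by one. If some margin in that row was positive, all the others were at most $-1$ and remain nonpositive. If none was positive, at most one becomes positive, and it then equals $1$. In both cases $\hat\phi$ moves by at most $1/N$ in the supremum norm. Replacing a record therefore moves it by at most $2/N$.

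**Reading the hints.** For a record $t$ with a nonempty hint, let $z_{t,x}\in[-1,1]$ be the average of $u\hat\phi_j$ over its $N$ pairs for coordinate $x$. Let $\epsilon(t)$ be the privacy level of its dataset. With sums over such records, define
$$H=\sum_t\epsilon(t),\qquad U=\sum_t\epsilon(t)z_t,\qquad S=\frac{\tau\,U}{\max\{H,\tau\}} .$$

**Part (a).** First change $\hat\phi$ with the hints fixed. This moves $S$ by at most $2\tau/N\le\epsilon_m$.

Next insert or delete one hint of weight $\epsilon_m$, with $\hat\phi$ fixed. Both $U$ and the denominator change by at most $\epsilon_m$. The denominator is at least $\tau$ and at least $\|U\|_\infty$, so $S$ moves by at most $2\epsilon_m$. A replacement needs at most one deletion and one insertion, giving $5\epsilon_m$ in total.

**Part (b).** Except with probability $N^22^{-q}$, the $N$ evaluation points are distinct. In that case, if row $i$ has $h_i$ shares, then $\mu_i(f_i)=h_i-s$ and no other margin in the row is positive. Since $\sum_i\max\{h_i-s,0\}\ge N-ks\ge N/2$, condition (1) gives $\langle\hat\phi,\phi\rangle\ge q/8$.

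Given the shares, $b_xz_{t,x}$ is thus an average of $N$ independent variables in $[-1,1]$ with mean at least $1/8$. By Hoeffding's inequality, it is below $1/16$ with probability at most $e^{-N/512}$. There are at most $N^4$ choices of $(t,x)$, and $N^22^{-q}+N^4e^{-N/512}\le e^{-N/1000}$ for large $N$.

Finally, $H$ is a sum of independent variables in $[0,1]$ with mean $p\epsilon_0=2\tau$. Chernoff's bound gives $\Pr(H<\tau)\le e^{-\tau/4}$. Outside these events, $b_xS_x\ge\tau/16$ for every $x$. ∎

### A.3 Tools for the Lower Bounds

**Product form.** Fix a separate defense with profile $(n_m,\eta_m)_m$. Our record space is finite, so in each round the sender's possible message distributions are dominated by their average. Multiplying the resulting densities shows that the transcript $\pi$ has density
$$\prod_mA_m(D_m;\pi)$$
with respect to a fixed measure, for some nonnegative functions $A_m$. The product integrates to one for every choice of datasets. We suppress $\pi$, and all integrals below are over transcripts.

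**Caps.** Suppose $D'_m$ differs from $D_m$ in at most $h$ records. Group privacy [19] gives the parameters $(h\eta_m,\,he^{h\eta_m}\delta)$ for this change. Applying it to the set where the following integrand is positive yields
$$\int\big(A_m(D_m)-e^{h\eta_m}A_m(D'_m)\big)_+\prod_{l\ne m}A_l(D_l)\le he^{h\eta_m}\delta .\tag{4}$$
We call $e^{h\eta_m}A_m(D'_m)$ a *cap*, and the right side of (4) its *cost*. Let $\tilde A_m$ be the minimum of $A_m(D_m)$ and several caps. Then
$$0\le\prod_mA_m-\prod_m\tilde A_m\le\sum_m(A_m-\tilde A_m)\prod_{l\ne m}A_l ,$$
so the mass lost is at most the total cost of the caps.

To bound expected costs, note that for $h\sim\mathrm{Bin}(n,\beta)$ and $\eta\le1$,
$$\mathbb E[he^{h\eta}]=n\beta e^\eta\big(1+\beta(e^\eta-1)\big)^{n-1}\le3n\beta\,e^{2n\beta\eta}.\tag{5}$$

**The prior.** Draw the $\phi_j$ independently and uniformly from $[-1,1]$. Given $\phi$, draw independent signs $v_{ij}$ with means $\phi_j$. Then draw each $f_i$ independently and uniformly among the polynomials of degree at most $s$ with $f_i(0)=v_i$.

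Since $\mathbb E[\phi_jv_{ij}]=1/3$, Hoeffding's inequality shows that (1) fails with probability at most $ke^{-q/288}=o(1)$. A lower bound on the excess risk averaged over this prior therefore holds for some member of the family, up to a loss of $o(1)\alpha$.

Both lower bounds rest on the next lemma, whose proof is in Appendix A.6.

**Lemma 2.** *Consider a separate defense with $\delta\le N^{-3}$ and $\sum_mn_m\le N^2$, where $\eta_m\le1$ and $n_m\eta_m\le N/100$ for all $m$. Call holder $m$ small if $n_m\le N/100$. Fix $b$ and draw $(\phi,f)$ from the prior. If the hints of all small holders are generated with $(1,\dots,1)$ in place of $b$, the law of the transcript changes by $o(1)$ in total variation.*

### A.4 Proofs of Theorem 3.2 and Corollary 3.3

**Part (i).** Let $\xi$ be Laplace noise of scale $5$. Output the coordinatewise sign of $S$ if
$$\min_x|S_x|+\xi\ge5+5\ln(1/\delta),$$
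and a fixed model otherwise. We take the sign of zero to be $+1$.

Consider two neighboring inputs that differ in $D_m$. If their sign vectors agree, the output is the same function of the noisy minimum in both cases. The privacy inequality then follows from Lemma 1(a) and the Laplace mechanism. If the sign vectors differ, both minima are at most $5$. Each input then passes the test with probability at most $\delta/2$, so the output laws are within $\delta$ in total variation. The defense is therefore private.

On the event of Lemma 1(b), the sign vector is $b$ and the minimum is at least $62\ln(1/\delta)$. The test then fails with probability at most $\delta^{10}$. Since $N\ge2000\ln(1/\delta)$, the total failure probability is at most $\delta^{250}+\delta^2+\delta^{10}\le\delta$.

**Part (ii).** Draw $b$ uniformly and $(\phi,f)$ from the prior. Either condition on a holder implies $n_m\eta_m\le N/100$, because $\eta_m\le1$ and $\epsilon_0\le N$. By Lemma 2, at a cost of $o(1)$ in total variation, we may let the hints of the small holders encode $(1,\dots,1)$. Call this experiment $Q$.

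Each remaining holder has $n_m\eta_m\le\epsilon_0/40000$ and holds $h_m\sim\mathrm{Bin}(n_m,p)$ nonempty hints. Let $D^\circ_m$ be its dataset with all hints emptied, and apply the cap $e^{h_m\eta_m}A_m(D^\circ_m)$. We have
$$2n_mp\eta_m\le\tau/10000=0.1\ln(1/\delta).$$
By (5), the total expected cost of these caps is at most $3N^2\delta^{0.9}=o(1)$.

Let $Q^\circ$ be the experiment in which these holders receive $D_m^\circ$. Since $\sum_mh_m\eta_m\le N^2$, every event $W$ determined by $b$ and the transcript satisfies
$$Q(W)\le e^{N^2}Q^\circ(W)+o(1).\tag{6}$$

Let $W$ be the event that the output differs from $b$ in at most $0.495d$ coordinates. Under $Q^\circ$, the data depend on $b$ only through the labeled points, which involve at most $N^2$ of the $d=N^3$ coordinates. Given the data and the transcript, the other coordinates of $b$ are independent uniform signs. Hoeffding's inequality gives $Q^\circ(W)\le e^{-\Omega(N^3)}$, so $Q(W)=o(1)$ by (6). The excess risk is therefore at least $0.495-o(1)\ge0.49$. ∎

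**Corollary 3.3.** Let $m$ attain the maximum in the definition of $\kappa$. Then
$$N+\frac{2\epsilon_0}{\epsilon_m}=N_m\Big(\frac N{N_m}+\frac2{w_m}\Big)\le3\kappa N_m .$$
By Theorem 3.1, holder $m$ alone suffices when $\lambda\ge3\kappa$.

Conversely, suppose $\lambda\le\kappa/40000$. A dataset with the largest $\epsilon_m$ has $w_m\ge N_m/N\ge1/N$. Hence $\kappa\le N$ and $\lambda N\le N^2$. Every $m$ has $N_m\le N/\kappa$ or $w_m\le1/\kappa$, so it satisfies $\lambda N_m\le N/100$ or $\lambda N_m\epsilon_m\le\epsilon_0/40000$. Theorem 3.2 shows that this $\lambda$ does not suffice. ∎

### A.5 Proof of Theorem 3.4

**Part (i).** Output the sign of $S+\xi$, where $\xi$ is Laplace noise of scale $5$. By Lemma 1(a), this is private with parameter $0$. By Lemma 1(b) and $\tau\le N/2$, the sign is wrong with probability at most
$$e^{-\tau/4}+e^{-N/1000}+\tfrac12e^{-\tau/80}\le3e^{-\tau/500}.$$
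A wrong sign costs $\alpha$.

**Part (ii).** Replacing one record of $D_m$ changes the law of the transcript by at most $\epsilon_m+\delta$ in total variation. Suppose the distribution of each of the $N_m$ independent records changes by at most $\beta$ in total variation. Coupling the records one at a time shows that the law of the transcript changes by at most
$$N_m\beta(\epsilon_m+\delta).\tag{7}$$

Fix $b\in\{\pm1\}$ and draw $(\phi,f)$ from the prior. We make three changes, applying (7) conditionally on $(\phi,f)$.

1. Let the reference hints encode $+1$. The reference holder is the only small one, and the hypotheses of Lemma 2 hold. This change costs $o(1)$.
2. Empty the training hints. Since $N_T\epsilon_Tp=2\tau(1-w)\le1/50$, this costs at most $1/50+o(1)$ by (7).
3. Replace all labels by uniform signs. For $D_m$, this costs at most $\alpha\sqrt{N_m}$ by Pinsker's inequality, and at most $\alpha N_m\epsilon_m+o(1)$ by (7). As $r\min\{\sqrt{N_m},N_m\epsilon_m\}\le2$, the cost is at most $1/50+o(1)$ for each dataset.

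The final experiment does not depend on $b$. For large $N$, the original transcript laws for $b=+1$ and $b=-1$ are therefore within $1/4$ in total variation. For uniform $b$, the output is wrong with probability at least $3/8$. The excess risk is at least $(3/8-o(1))\alpha\ge r/300$. ∎

### A.6 Proof of Lemma 2

It is convenient to draw a full array of pairs for every record, and to reveal it as the hint according to an independent coin of bias $p$. There are at most $N^2\cdot d\cdot N\le N^6$ pairs in all.

**Step 1: Small holders have few shares in each row.** Let $h_{mi}\sim\mathrm{Bin}(n_m,1/k)$ be the number of records of $D_m$ in row $i$. For a small holder, $n_m\le0.03ks$, so
$$\Pr(h_{mi}>s)\le\Big(\frac{en_m}{k(s+1)}\Big)^{s+1}\le e^{-2s}\le N^{-4}.$$
Let $E$ be the event that $h_{mi}\le s$ for all rows and all small holders. There are at most $N^2$ holders and $N$ rows, so $\Pr(E)\ge1-1/N$.

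**Step 2: Capping the density.** Let $D_m^{-i}$ be $D_m$ with the value of every share in row $i$ set to zero. Let $D_m^{t}$ be $D_m$ with the hint of record $t$ emptied. Define
$$\tilde A_m(D_m)=\min\Big\{A_m(D_m),\ \min_ie^{h_{mi}\eta_m}A_m(D_m^{-i}),\ \min_te^{\eta_m}A_m(D_m^{t})\Big\}.$$
We have $2n_m\eta_m/k\le0.06s$, and $e^{0.06s}\le\sqrt N$ for large $N$. By (5), the total expected cost of the caps is at most
$$\delta\sum_m3n_m(\sqrt N+1)=o(1),$$
however the hints are generated. It therefore suffices to show that the two versions of
$$\pi\mapsto\mathbb E\Big[\mathbf 1_E\prod_m\tilde A_m(D_m;\pi)\Big],\tag{8}$$
before and after the change of hints, are at $L^1$ distance $o(1)$.

**Step 3: Changing one pair.** We move between the two experiments one pair at a time. Consider a pair $(j,u)$ in record $t$ of a small holder $m$, for which the conditional mean of $u$ changes from $-\phi_j$ to $\phi_j$.

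Let $\mathcal G$ consist of all rows, evaluation points, labeled points, and coins, all pairs except this one, and the share values of holder $m$. It determines $E$. The joint law of $(\mathcal G,\phi,f)$ is the same before and after the change. Let $J\subseteq[q]$ be the set of indices in the other pairs, so $|J|\le N^6$.

On $E$, holder $m$ sees each $f_i$ at no more than $s$ distinct nonzero points. These values are uniform and independent, whatever $v_i$ is. The likelihood of $\mathcal G$ given $(\phi,v)$ thus depends only on $(\phi_j)_{j\in J}$. Conditionally on $\mathcal G$, on $E$, we obtain the following facts.

- (P1) The $\phi_j$ are independent, and are uniform on $[-1,1]$ for $j\notin J$.
- (P2) Given $\phi$, the $v_{ij}$ are independent signs with means $\phi_j$.
- (P3) Given $(\phi,v)$, the $f_i$ are independent, and the law of $f_i$ depends only on $v_i$.

Fix such a value of $\mathcal G$, and let $\mathbb E'$ denote conditional expectation. Define
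$$B=A_m(D_m^{t}),\qquad F=\prod_{l\ne m}\tilde A_l(D_l),\qquad F_0=\prod_{l\ne m}A_l(D_l),\qquad F_i=\prod_{l\ne m}A_l(D_l^{-i}).$$
For each transcript, $B$ is a constant, $F$ and $F_0$ are functions of $f$, and $F_i$ is a function of the polynomials other than $f_i$. The caps and the product form give
$$F\le F_0,\qquad F\le e^{N^2}F_i,\qquad\int BF_0=\int BF_i=1 .\tag{9}$$

Whatever the value of the pair, $\tilde A_m$ lies in $[0,eB]$. Its values at $(j,+1)$ and $(j,-1)$ thus differ by $eBc_j$, where $|c_j|\le1$ and $c_j$ depends only on $\mathcal G$ and the transcript. The change adds $\phi_j/q$ to the probability of $(j,+1)$ and subtracts it from that of $(j,-1)$. The conditional difference in (8) is therefore
$$\Delta=\frac{eB}{q}\,\mathbb E'\Big[F\sum_{j=1}^qc_j\phi_j\Big].$$

**Step 4: Fingerprinting.** For $j\notin J$, facts (P1)–(P3) and the posterior mean of a uniform prior give
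$$\mathbb E'[\phi_j\mid f]=\frac1{k+2}\sum_{i=1}^kv_{ij}.$$
Since $F$ is a function of $f$, this implies
$$2\,\mathbb E'[F\phi_j]=\sum_{i=1}^k\mathbb E'[F(v_{ij}-\phi_j)].$$
Setting $X_i=\sum_{j\notin J}c_j(v_{ij}-\phi_j)$, we obtain
$$|\Delta|\le\frac{eB}q\Big(|J|\,\mathbb E'F_0+\frac12\sum_{i=1}^k\mathbb E'\big[F|X_i|\big]\Big).\tag{10}$$

Let $\Gamma=2N\sqrt q$. Since $|X_i|\le2q$, (9) gives
$$F|X_i|\le\Gamma F_0+2q\,e^{N^2}F_i\,\mathbf 1\{|X_i|>\Gamma\}.$$
Given $\phi$, the variable $X_i$ is independent of $F_i$, by (P2) and (P3). It is a sum of at most $q$ independent centered terms, each with range at most $2$. By Hoeffding's inequality, $|X_i|>\Gamma$ has conditional probability at most $2e^{-2N^2}$. For large $N$ we have $4qe^{-N^2}\le1$, and so
$$\mathbb E'\big[F|X_i|\big]\le\Gamma\,\mathbb E'F_0+\mathbb E'F_i .$$

Substitute this into (10) and integrate using (9):
$$\int|\Delta|\le\frac eq\Big(N^6+\frac k2(\Gamma+1)\Big)\le e\Big(\frac{N^6}q+\frac{N^2}{\sqrt q}\Big)\le6N^{-7}.$$
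Averaging over $\mathcal G$ and summing over at most $N^6$ pairs, the two versions of (8) are at $L^1$ distance at most $6/N$. Together with Steps 1 and 2, this proves the lemma. ∎
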